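# Root-n inference for Fréchet single index models on metric cones when the size of the mean varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fréchet single index model, the conditional Fréchet mean of a random object depends on one projection of the predictor, and the rest of the conditional law is unrestricted. This paper constructs a root-$n$ consistent estimator of the direction for responses in a metric cone. Cones include the spaces of phylogenetic trees, unlabeled networks and covariance matrices, as well as Wasserstein spaces. The data are assumed bounded, with a predictor density that is positive on a convex body. The squared distance of the mean from the vertex must be a nonconstant Lipschitz function of the index. In addition, either the cone is Hadamard and the link is Lipschitz, or the link is piecewise Lipschitz with values in a set of small entropy. No differentiability of the Fréchet function, smoothness of the conditional law, or uniqueness of means is assumed. The estimator is asymptotically normal when the means are unique, and Wald inference is valid without uniqueness if the variance is nondegenerate. In tree space, variation in size is also necessary for a uniform root-$n$ rate. For a uniform design and a squared size with slope of order $\kappa$, the minimax risk has order $1/(\kappa\sqrt n)$ when $n^{-1/10}\log^2n\le\kappa\le1/100$. For constant size its order is at least $n^{-2/5}/\log^2 n$.

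## 1. Introduction

Trees, networks, matrices and distributions can be compared through a metric, even when they cannot be added. Their regression on a vector $X\in\mathbb R^p$ is therefore formulated through conditional Fréchet means [18]. With several predictors, one wants to know how much each contributes, and how precisely this contribution has been measured.

For scalar responses, the single index model $E(Y|X=x)=g(\theta_0'x)$ answers both questions, because $\theta_0$ has a root-$n$ asymptotically normal estimator although $g$ is unknown [12]. Ghosal, Meiring and Petersen [10] and Bhattacharjee and Müller [3] replaced the conditional expectation by a conditional Fréchet mean, giving the Fréchet single index (FSI) model. Consistency is proved in [10]. That paper leaves open the rate of convergence, and also how to proceed when means given a wrong projection are not unique. The normal limit in [3] has scaling $\sqrt M$, where $M$ is a number of bins that is $o(n^{1/3})$ in the standard case. Root-$n$ inference was obtained in [5] for the more restrictive model in which $Y$ is independent of $X$ given $\theta_0'X$.

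The difficulty is that the link is estimated at a slower rate than $n^{-1/2}$. The classical way to cancel its error uses a second order expansion of the loss, which singular spaces do not provide. Many such spaces, however, allow objects to be rescaled about a vertex $o$. Rescaling yields the exact identity

$$
E\{d^2(Y,o)-d^2(Y,\tilde m(X))\mid X\}=d^2\{o,g(\theta_0'X)\}-\Delta\{\tilde m(X),X\}, \tag{1}
$$

where $\tilde m$ is any fixed prediction rule and $\Delta\ge0$ is its conditional excess risk. An observable scalar thus follows a classical single index model, up to a bias equal to the excess risk. With a single index, this excess risk can be made $o_P(n^{-1/2})$ without any rate of convergence for $\tilde m$ itself.

Section 2 describes cones. Section 3 constructs the estimator and establishes root-$n$ inference, provided that the size $d(o,g)$ varies and the link satisfies Lipschitz-type conditions. Section 4 shows that, in tree space, the variation in size determines whether a uniform root-$n$ rate is possible. Section 5 discusses limitations, and Section 6 contains the proofs.

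## 2. Background on Fréchet Means in Cones

Let $(\Omega,d)$ be a complete separable metric space with a distinguished point $o$. Write

$$
|\omega|=d(o,\omega),\qquad \langle y,\omega\rangle=\tfrac12\{|y|^2+|\omega|^2-d^2(y,\omega)\},\qquad \Omega_1=\{\omega:|\omega|\le1\}.
$$

We call $|\omega|$ the *size* of $\omega$. The space is a *cone* if, for every $\omega$ and $t\ge0$, there is a point $t\omega$ such that

$$
d^2(y,t\omega)=|y|^2-2t\langle y,\omega\rangle+t^2|\omega|^2\quad\text{for all }y\in\Omega. \tag{2}
$$

Three families of examples are of particular interest.

1. **Phylogenetic trees.** The space $\mathcal T_k$ of rooted trees with $k$ leaves is a Euclidean cone whose vertex is the star tree [4], and (2) is its law of cosines. Size is the Euclidean norm of the interior edge lengths.
2. **Quotients.** Let a compact group of orthogonal matrices $R$ act on a closed cone in $\mathbb R^N$, with distance $\min_R\|a-Rb\|$ between orbits. Then $\langle a,b\rangle=\max_R a'Rb$, so (2) holds. This covers unlabeled weighted networks [13] and size-and-shape spaces [15]. It also covers positive semidefinite matrices of all ranks under the Bures–Wasserstein metric [2], where squared size is the trace.
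3. **Distributions.** The 2-Wasserstein space over $\mathbb R^k$ is a cone under dilations, with vertex the point mass at zero [22]. Here $\langle\cdot,\cdot\rangle$ is the largest expected inner product over couplings, and squared size is the second moment.

Tree space and the Wasserstein space over $\mathbb R$ are also Hadamard spaces. We use two facts about Hadamard spaces [21]. First, $F(\omega)=Ed^2(Y,\omega)$ is geodesically convex, with a unique minimizer $m$ satisfying

$$
F(\omega)-F(m)\ge d^2(\omega,m). \tag{3}
$$

Second, any four points satisfy

$$
|d^2(y,a)-d^2(y,b)-d^2(z,a)+d^2(z,b)|\le2d(y,z)d(a,b). \tag{4}
$$

In any cone, minimizing along rays shows that every Fréchet mean $m$ satisfies $F(o)-F(m)=|m|^2$ (Lemma 1), and this gives (1). The radial calculation is familiar for unconditional means in particular cones [11, 15].

## 3. The Fréchet Single Index Model on a Cone

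### 3.1 Model Definition

Throughout, $p\ge2$ is fixed, and the data are scaled so that $\|X\|\le1$ and $|Y|\le1$. Let $M_\oplus(\omega,x)=E\{d^2(Y,\omega)|X=x\}$. The model states that, for a unit vector $\theta_0$ and a measurable link $g:[-1,1]\to\Omega_1$,

$$
g(\theta_0'x)\in\operatorname*{argmin}_{\omega\in\Omega}M_\oplus(\omega,x)\quad\text{for almost every }x. \tag{5}
$$

Other minimizers may exist, and nothing is assumed about means given $\theta'X$ for other $\theta$. Put

$$
U=\theta_0'X,\qquad \tau(u)=|g(u)|^2,\qquad \Delta(\omega,x)=M_\oplus(\omega,x)-M_\oplus\{g(\theta_0'x),x\}.
$$

Since the sign of $\theta_0$ is not identified, errors are measured by $\operatorname{dist}(\theta,\theta_0)=\min_\pm\|\theta\pm\theta_0\|$. In limit statements, an estimator is given the sign that makes its inner product with $\theta_0$ nonnegative.

The following conditions involve a known integer $L\ge1$.

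- **(F)** $X$ has a Lebesgue density that is positive on a convex body $\mathcal X$ and zero elsewhere.
- **(S)** $\tau$ is $2L$-Lipschitz, and $\tau(U)$ is not almost surely constant.
- **(H)** $\Omega$ is a Hadamard space and $g$ is $L$-Lipschitz.
- **(E)** $g$ takes values in a known compact set $\Omega_0\subset\Omega_1$ whose covering numbers satisfy $\log N(\epsilon,\Omega_0,d)=O(\epsilon^{-a})$ for some $a<1$. The interval $[-1,1]$ can be split into at most $L$ intervals, on each of which $g$ is $L$-Lipschitz.

Only one of (H) and (E) will be needed. Condition (H) places no restriction on dimension. Condition (E) places none on curvature, and it allows the mean to jump.

For the quotients in Section 2, the entropy bound holds with $\Omega_0=\Omega_1$. In Wasserstein space it holds for laws on a cube whose densities have a fixed positive lower bound and lie in a Hölder ball of order $s>k$. Indeed, the distance between such laws is at most a multiple of the supremum distance between their densities [19], so $a=k/s$. The responses themselves need not lie in $\Omega_0$.

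### 3.2 Estimation

Suppose that $2n$ independent observations are available. One half is used for a pilot fit $\tilde m(x)=\tilde g(\tilde\theta'x)$ with values in $\Omega_1$. Expectations $E$ hold the pilot fixed, while $\mathbb E$ also averages over it. The excess risk of the pilot is

$$
\mathcal E_n=E\Delta_n,\qquad \Delta_n=\Delta\{\tilde m(X),X\}.
$$

By $(\theta,b)$-*bins* we mean the sets $\{x:lb\le\theta'x<(l+1)b\}$, $l\in\mathbb Z$. Let $\mathcal N(\epsilon)$ be a fixed maximal $\epsilon$-separated subset of the unit sphere.

Under (H), divide the pilot sample in two. For each $\theta\in\mathcal N(1/n)$ and $b\in\{1,1/2,\dots,1/n\}$, use the first part to compute the sample Fréchet mean in each $(\theta,b)$-bin, assigning $o$ to empty bins. Select the fit with the smallest mean squared distance on the second part.

Under (E), choose $(\tilde\theta,\tilde g)$ to minimize the mean squared distance on the pilot sample, to within $1/n$, over all directions and all links allowed by (E). All selections are taken to be measurable.

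Let $(X_i,Y_i)$, $i\le n$, be the other half of the data. Set $t_n=n^{-1/4}$ and $\tilde\tau=|\tilde g|^2$, with $\tilde\tau=0$ outside $[-1,1]$. Let $w(u)$ be $\{\tilde\tau(u+t_n)-\tilde\tau(u)\}/t_n$ truncated to $[-2L,2L]$. Define

$$
Z_i=|Y_i|^2-d^2\{Y_i,\tilde m(X_i)\},\qquad V_i=w(\tilde\theta'X_i)X_i,
$$

$$
S_n(\theta)=\frac1n\sum_{i=1}^n(V_i-\bar V_i)(Z_i-\bar Z_i). \tag{6}
$$

Here $\bar V_i$ and $\bar Z_i$ are averages over the $(\theta,b)$-bin containing $X_i$, with $b=n^{-3/4}$.

Let $\check\theta$ minimize $\|S_n(\theta)\|$ over those $\theta\in\mathcal N(n^{-1/2})$ with $\|\theta-\tilde\theta\|\le t_n$. Using the bins of $\check\theta$, put $\hat\xi_i=(I-\check\theta\check\theta')(V_i-\bar V_i)$ and

$$
\hat A=\frac1n\sum_i\hat\xi_i\hat\xi_i',\qquad \hat B=\frac1n\sum_i\hat\xi_i\hat\xi_i'(Z_i-\bar Z_i)^2.
$$

With $+$ denoting the Moore–Penrose inverse, the final estimator and its covariance estimate are

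$$
\hat\theta=\frac{\check\theta+\hat A^+S_n(\check\theta)}{\|\check\theta+\hat A^+S_n(\check\theta)\|},\qquad \hat\Sigma=\hat A^+\hat B\hat A^+.
$$

### 3.3 Theoretical Properties

The first result shows that the bias in (1) is negligible at the root-$n$ scale.

**Theorem 1.** *Suppose that (5) and (F) hold, together with (H) or (E). Then the corresponding pilot satisfies $\mathcal E_n=o_P(n^{-1/2})$. Under (H), also $\mathbb E\mathcal E_n\le Cn^{-1/2}$ for $n\ge2$, where $C$ depends only on $p$ and $L$.*

Write $\dot\tau$ for the almost everywhere derivative of $\tau$, and define

$$
\xi=\dot\tau(U)\{X-E(X|U)\},\quad \varepsilon_n=Z-E(Z|X),\quad A=E\xi\xi',\quad B_n=E\xi\xi'\varepsilon_n^2.
$$

**Theorem 2.** *Let $\Omega$ be a cone, and suppose that (5), (F) and (S) hold. Use any pilot $(\tilde\theta,\tilde g)$ with $\mathcal E_n=o_P(n^{-1/2})$, such as those of Theorem 1. Then $A$ has rank $p-1$, and*

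$$
\sqrt n(\hat\theta-\theta_0)=A^+\frac1{\sqrt n}\sum_{i=1}^n\xi_i\varepsilon_{ni}+o_P(1)=O_P(1). \tag{7}
$$

*If the second smallest eigenvalue of $B_n$ is bounded away from zero in probability, then*

$$
n(\hat\theta-\theta_0)'\hat\Sigma^+(\hat\theta-\theta_0)\rightsquigarrow\chi^2_{p-1}.
$$

Without uniqueness, $B_n$ may depend on which minimizers the pilot follows. With uniqueness it has a deterministic limit.

**Corollary 1.** *Let $\Omega$ be a cone, and suppose that (5), (F) and (S) hold. Assume either (H), or (E) with the minimizer in (5) unique for almost every $x$, and use the corresponding pilot. Put $\varepsilon=|Y|^2-d^2\{Y,g(U)\}-\tau(U)$ and $B=E\xi\xi'\varepsilon^2$. Then (7) holds with $\varepsilon$ in place of $\varepsilon_n$, and*

$$
\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N(0,A^+BA^+),\qquad \hat\Sigma\to A^+BA^+\ \text{ in probability}.
$$

This covariance has the form obtained by Ichimura [12], applied to the unobservable scalar response $|Y|^2-d^2\{Y,g(U)\}$. In the setting of Corollary 1, sample splitting has no asymptotic cost. One can exchange the halves and normalize the sum of the two sign-aligned estimators. The expansion then gives the same limit with scaling $\sqrt{2n}$.

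### 3.4 Qualitative Comparison with Alternative Estimators

The analyses in [3, 10] control the distance between fitted and population means uniformly over directions. This requires unique means in every direction, and the resulting error bound exceeds $n^{-1/2}$. Here only the excess risk of one fit enters. Binning also serves a different purpose than in [3]: the bins in (6) are so narrow that centering within them removes the unknown function $\tau$ to order $o(n^{-1/2})$.

The neural index method of [7] comes with approximation and convergence guarantees for the regression fit. The methods in [5, 25] target the directions that govern the whole conditional law. Those need not reduce to $\theta_0$ under (5), since the dispersion of $Y$ may depend on other directions.

Several ideas used here come from elsewhere. Optimal values are often easier to estimate than optimizers, as with the Fréchet variance [8] and the value of a nonunique treatment rule [17]. Sample splitting with orthogonal scores is developed in [6], and score equations for scalar index models in [1]. The discretized one-step correction is due to Le Cam [23, Section 5.7]. The new point is that, on a cone, a difference between a moment and an optimal value inherits the single index structure of the mean.

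## 4. Minimax Rates for Tree-Valued Responses

A mean tree can change shape while its size stays fixed. The direction is then still identified, so one may ask whether (S) is only a limitation of the method.

For $0\le\kappa\le1/100$, let $\mathcal P(\Omega,\kappa)$ consist of the laws satisfying (5) for which $X$ is uniform on the unit ball, $|Y|\le1$, and

$$
\frac{u-v}{100}\le d\{g(u),g(v)\}\le u-v,\qquad \kappa(u-v)\le\tau(u)-\tau(v)\le2\kappa(u-v) \tag{8}
$$

for all $-1\le v\le u\le1$. The mean thus moves at a speed bounded away from zero for every $\kappa$. Let $R_n(\Omega,\kappa)$ be the minimax value of $\mathbb E\operatorname{dist}(\cdot,\theta_0)$ over this class, among all estimators based on $2n$ observations.

**Theorem 3.** *There are positive constants $c,C,n_0$, depending only on $p$, such that the following hold for $n\ge n_0$.*

*(i) For every Hadamard cone $\Omega$ and $0<\kappa\le1/100$,*

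$$
R_n(\Omega,\kappa)\le \frac{C}{\kappa\sqrt n}.
$$

*(ii) For every $k\ge4$ and $0\le\kappa\le1/100$,*

$$
R_n(\mathcal T_k,\kappa)\ge c\min\left\{\frac1{\kappa\sqrt n},\ \frac1{n^{2/5}\log^2n}\right\}.
$$

*Consequently, for $k\ge4$, $R_n(\mathcal T_k,\kappa)\asymp1/(\kappa\sqrt n)$ when $n^{-1/10}\log^2n\le\kappa\le1/100$, uniformly in $k$. Moreover, $R_n(\mathcal T_k,\kappa_n)=O(n^{-1/2})$ if and only if $\liminf\kappa_n>0$.*

In the stated range, changes of shape do not improve on the rate supplied by size alone. This is caused by the geometry of the responses. The curves in the lower bound lie in a flat sector, and one of their Cartesian coordinates increases at a rate bounded below. With responses in the Euclidean plane, linear regression on that coordinate would recover the direction at rate $n^{-1/2}$, even for $\kappa=0$.

## 5. Discussion

On a cone, rescaling can take the place of the differential structure normally used for semiparametric inference. Under (F), (S) and either (H) or (E), this gives a parametric rate for the FSI model and removes the need for unique means, addressing two questions raised in [10].

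The results concern the estimator of Section 3.2, not the profile estimator of [10], and they do not cover spheres. The grid searches have cost exponential in $p$, and the covariance in Corollary 1 is not claimed to be efficient. The exact minimax rate for $\kappa<n^{-1/10}\log^2n$ remains open. Finally, the lower bound uses conditional laws whose atoms move with $x$, so it does not exclude faster rates for smooth conditional densities.

## 6. Proofs

Section 6.1 gives five lemmas, which are used in Section 6.2 to prove the main results. Positive constants $c,C$ may change from line to line. The function $\tau$ is extended by constants outside $[-1,1]$.

### 6.1 Lemmas 1–5 and their proofs

**Lemma 1.** *Let $\Omega$ be a cone, let $|Y|\le1$, and let $m$ minimize $F(\omega)=Ed^2(Y,\omega)$. Then $|m|\le1$,*

$$
F(o)-F(m)=|m|^2,\qquad F(\omega)-F(m)\ge(|\omega|-|m|)^2\quad\text{for all }\omega.
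$$

*Proof.* For $\omega\ne o$, put $\psi(\omega)=E\langle Y,\omega\rangle/|\omega|$. The triangle inequality gives $\psi\le1$. By (2), with $r=t|\omega|$,

$$
F(t\omega)-F(o)=r^2-2r\psi(\omega).
$$

If $m\ne o$, minimality along its ray gives $\psi(m)=|m|$. This proves the first two claims, which are trivial when $m=o$.

Taking $r=\max\{\psi(\omega),0\}$ now shows that $\psi(\omega)\le|m|$. Hence $F(\omega)-F(m)=|\omega|^2-2|\omega|\psi(\omega)+|m|^2\ge(|\omega|-|m|)^2$. For $\omega=o$ there is equality. ∎

Let $\Pi_{\theta,b}$ denote conditional expectation given the $(\theta,b)$-bin of $X$, and let $\Pi_{\theta,0}$ denote conditional expectation given $\theta'X$.

**Lemma 2.** *Assume (F) and (S). Let $\theta_n\to\theta$ and $0\le b_n\to0$, and write $\Pi_n=\Pi_{\theta_n,b_n}$.*

*(a) For every bounded $\phi$, $\Pi_n\phi(X)\to\Pi_{\theta,0}\phi(X)$ in $L^2$.*

*(b) If $\theta=\theta_0$ and $h_n=\theta_n-\theta_0$, then in $L^2$,*

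$$
(I-\Pi_n)\tau(U)=-\xi'h_n+o(\|h_n\|)+O(b_n).
$$

*(c) The null space of $A$ is spanned by $\theta_0$. For some $c>0$ and all unit $\theta$,*

$$
Q(\theta):=\|(I-\Pi_{\theta,0})\tau(U)\|_2^2\ge c\operatorname{dist}^2(\theta,\theta_0).
$$

*Proof.* (a) The claim is immediate for Lipschitz functions of $\theta'X$. It extends to all square integrable functions of $\theta'X$ because each $\Pi_n$ is a contraction. It remains to consider bounded $\phi$ with $\Pi_{\theta,0}\phi=0$.

Write $\Pi_n\phi=a_n(\theta_n'X)$, with $a_n$ uniformly bounded. Choose rotations $O_n\to I$ with $O_n\theta=\theta_n$, and let $f$ be the density of $X$. Rigid motions act continuously on $L^1(\mathbb R^p)$, so $(\phi^jf)\circ O_n\to\phi^jf$ in $L^1$ for $j=0,1,2$. A change of variables gives

$$
\|\phi-\Pi_n\phi\|_2^2=\int\{\phi(x)-a_n(\theta'x)\}^2f(x)\,dx+o(1)\ge\|\phi\|_2^2+o(1).
$$

The left side equals $\|\phi\|_2^2-\|\Pi_n\phi\|_2^2$, so $\Pi_n\phi\to0$.

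(b) Since $U$ has a density, $\tau$ is almost surely differentiable at $U$. Dominated convergence gives

$$
\tau(U)=\tau(\theta_n'X)-\dot\tau(U)X'h_n+o(\|h_n\|)\quad\text{in }L^2.
$$

Apply $I-\Pi_n$. The first term becomes at most $2Lb_n$ in absolute value, and $(I-\Pi_n)\{\dot\tau(U)X\}\to\xi$ by (a).

(c) Conditions (F) and (S) imply $P\{\dot\tau(U)\ne0\}>0$. Clearly $\theta_0'\xi=0$. Suppose that $v'\xi=0$ almost surely for some nonzero $v\perp\theta_0$. Then $v'X=E(v'X|U)$ with positive probability. This confines $X$ to the graph of a function, which is Lebesgue null, a contradiction.

By (b), $Q(\theta_0+h)=h'Ah+o(\|h\|^2)$ along the sphere, where $\theta_0'h=-\|h\|^2/2$. As $Q$ is even, the bound holds near $\pm\theta_0$.

By (a), $Q$ is continuous, so it remains to exclude other zeros. If $Q(\theta)=0$, then $\tau(\theta_0'x)$ equals a function of $\theta'x$ almost everywhere on $\mathcal X$. Its weak derivative in the direction $v=\theta_0-(\theta'\theta_0)\theta$ therefore vanishes. That derivative is $\dot\tau(\theta_0'x)\|v\|^2$, which forces $v=0$. ∎

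**Lemma 3.** *Let $(V_i,Z_i,l_i)$ be independent and identically distributed, with $V_i,Z_i$ bounded and the bin label $l_i$ taking $K$ values. Let $\pi_l$ be the probability of bin $l$, and let $\mu_l,\nu_l,\gamma_l$ be the conditional means and covariance of $V,Z$ in it. Define $S_n$ by (6), and put $S_n^0=n^{-1}\sum_i(V_i-\mu_{l_i})(Z_i-\nu_{l_i})$. With constants depending only on $p$ and the bounds:*

*(a) $P(\|S_n-ES_n\|\ge t)\le2p\exp(-cnt^2)$;*

*(b) $E\|S_n-S_n^0\|\le C\sqrt K/n+\sum_l\min(\pi_l,1/n)\|\gamma_l\|$;*

*(c) $n^{-1}\sum_iE\{\|\bar V_i-\mu_{l_i}\|^2+(\bar Z_i-\nu_{l_i})^2\}\le CK/n$.*

*Proof.* Adding $(V,Z)$ to a bin with $j$ points and averages $\bar V,\bar Z$ changes $nS_n$ by $\frac j{j+1}(V-\bar V)(Z-\bar Z)$. Replacing one observation thus changes $S_n$ by at most $C/n$. The bounded differences inequality, applied to each coordinate, gives (a).

Let $N_l$ be the count in bin $l$. Then

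$$
n(S_n^0-S_n)=\sum_{l:N_l\ge1}N_l(\bar V_{(l)}-\mu_l)(\bar Z_{(l)}-\nu_l),
$$

where $\bar V_{(l)},\bar Z_{(l)}$ are the bin averages. Given the labels, the summands are independent with means $\gamma_l$. Their second moments are bounded, since a centered average of $N_l$ bounded variables has fourth moment $O(N_l^{-2})$. As $P(N_l\ge1)\le\min(n\pi_l,1)$, (b) follows. For (c), each occupied bin contributes at most $C$ to the conditional expectation of the sum. ∎

**Lemma 4.** *Let $\check\theta$ minimize $\|S_n(\theta)\|$ over a fixed subset of $\mathcal N(\epsilon)$, where each $S_n(\theta)$ satisfies Lemma 3(a). Suppose that, for some $c_1>0$ and $R\ge1$,*

$$
\sqrt n\|ES_n(\theta)\|\ge c_1\operatorname{dist}(\theta,\theta_0)/\epsilon-R
$$

*throughout this subset, and that $\sqrt n\|ES_n(\theta^*)\|\le R$ at one of its points. Then $E\operatorname{dist}(\check\theta,\theta_0)\le CR\epsilon$.*

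*Proof.* At most $C(j+1)^p$ grid points have distance in $[j\epsilon,(j+1)\epsilon)$. If $c_1j\ge4R$, such a point can be selected only when $\sqrt n\|S_n-ES_n\|\ge c_1j/4$ at that point or at $\theta^*$. The probability that any of them is selected is therefore at most $C(j+1)^pe^{-cj^2}$. Multiply by $(j+1)\epsilon$ and sum over these $j$. The smaller values of $j$ contribute at most $CR\epsilon$. ∎

The last lemma is a known type of stability bound [9, 20], included for completeness.

**Lemma 5.** *In a Hadamard space, let $\hat m$ be the sample Fréchet mean of $N\ge1$ independent copies of $Y\in\Omega_1$. Then $EF(\hat m)-\min F\le4/N$.*

*Proof.* Let $\hat m^*$ be the sample mean after replacing $Y_1$ by an independent copy $Y_1^*$. Put

$$
D=d^2(Y_1,\hat m^*)-d^2(Y_1,\hat m)+d^2(Y_1^*,\hat m)-d^2(Y_1^*,\hat m^*).
$$

Adding (3) for the two empirical measures gives $2Nd^2(\hat m,\hat m^*)\le D$. By (4), $D\le4d(\hat m,\hat m^*)$. Hence $D\le8/N$.

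With $F_N$ the empirical Fréchet function, exchangeability gives $ED=2E\{F(\hat m)-F_N(\hat m)\}$. Finally, $EF_N(\hat m)\le\min F$. ∎

### 6.2 Proofs of main results

**Proof of Theorem 1.** Assume (H) first, and define

$$
D(t)=E\sup_{v\in[-1,1],\,|v-U|\le t}\Delta\{g(v),X\}.
$$

The Lipschitz property gives $D(t)\le4Lt$. We claim that $D(t)=o(t)$.

For almost every $u$, the map $v\mapsto d^2\{y,g(v)\}$ is differentiable at $u$ for all $y$ in a countable dense set. By (4), its difference quotients are $2L$-Lipschitz in $y$. At the same $u$, it is therefore differentiable for every $y$. By dominated convergence, so is $v\mapsto M_\oplus\{g(v),x\}$ for every $x$.

Almost surely, $U$ is such a point and lies in $(-1,1)$. By (5), the derivative of $v\mapsto M_\oplus\{g(v),X\}$ vanishes there. Dominated convergence now proves the claim.

Consider a candidate fit with width $b$ and $\|\theta-\theta_0\|\le1/n$. Its values lie in $\Omega_1$, since closed convex sets contain the means of laws supported on them [21]. In each bin, compare the fitted mean with $g$ at the left endpoint of the bin, which is within $2b$ of $U$.

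By Lemma 5, a bin with $N_l$ observations has expected estimation excess at most $8/(N_l+1)$. This also holds for an empty bin, because $|Y|\le1$. For a bin of probability $\pi_l$, the binomial law gives $\pi_l\mathbb E(N_l+1)^{-1}\le C/n$. The candidate thus has expected excess risk at most $D(2b)+C/(nb)$.

For any candidate $m$, the loss difference $f=d^2\{Y,m(X)\}-d^2\{Y,g(U)\}$ satisfies $|f|\le4$. By (3), it also satisfies $Ef^2\le16Ef$. There are at most $n(3n)^p$ candidates. By Bernstein's inequality, with probability at least $1-e^{-t}$, every validation average differs from its expectation by at most $Ef/2+C(t+\log n)/n$. Comparing the selected fit with the candidate above and integrating in $t$ yields

$$
\mathbb E\mathcal E_n\le3D(2b)+\frac C{nb}+\frac{C\log n}n.
$$

Taking $b\asymp n^{-1/2}$ proves the uniform bound. Taking $b\sim\lambda n^{-1/2}$ gives $\limsup\sqrt n\,\mathbb E\mathcal E_n\le C/\lambda$ for every $\lambda>0$. Thus $\mathcal E_n=o_P(n^{-1/2})$.

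Now assume (E). We use a standard excess risk argument for Donsker classes; compare [14]. The losses have the form

$$
f(x,y)=\sum_{j=1}^L\mathbf 1\{u_{j-1}\le\theta'x<u_j\}\,d^2\{y,g_j(\theta'x)\},
$$

with $u_0=-\infty$, $u_L=\infty$, ordered cut points in $[-1,1]$, and $L$-Lipschitz maps $g_j:[-1,1]\to\Omega_0$. Call this class $\mathcal F$. Its parameter set is compact by the Arzelà–Ascoli theorem. Since hyperplanes are null, $\mathcal F$ is a continuous image of that set in $L^2(P)$, and so is compact.

Approximating on a grid of mesh proportional to $\epsilon$ shows that the maps $g_j$ have supremum entropy $O(\epsilon^{-1-a})$. As $a<1$, the functions $d^2\{y,g_j(\theta'x)\}$ have a finite bracketing integral and form a Donsker class. Slabs form a VC class, and finite sums and products of uniformly bounded Donsker classes are Donsker [24, Sections 2.5, 2.6 and 2.10]. Hence $\mathcal F$ is Donsker.

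Let $\tilde f$ be the fitted loss and $P_n$ the empirical measure of the pilot sample. The uniform law of large numbers gives $P\tilde f\to\min_{\mathcal F}Pf$ in probability. By compactness, there are random risk minimizers $f_n^*\in\mathcal F$ with $\|\tilde f-f_n^*\|_2=o_P(1)$. By (5), they have the same risk as the true link. Asymptotic equicontinuity then gives

$$
\mathcal E_n=P(\tilde f-f_n^*)\le(P-P_n)(\tilde f-f_n^*)+1/n=o_P(n^{-1/2}).\qquad∎
$$

**Proof of Theorem 2.** By conditioning on the pilot sample, it suffices to treat any deterministic sequence of pilots with $\sqrt n\mathcal E_n\to0$. Lemma 1 gives (1), that is, $E(Z|X)=\tau(U)-\Delta_n$.

*Step 1: the pilot.* By Lemma 1,

$$
\|\tilde\tau(\tilde\theta'X)-\tau(U)\|_2^2\le4\mathcal E_n=o(t_n^2).
$$

Lemma 2(c) therefore gives $\operatorname{dist}(\tilde\theta,\theta_0)=o(t_n)$. We may assume $\|\tilde\theta-\theta_0\|=o(t_n)$. On a subsequence with the opposite sign, apply the proof to $(-\theta_0,g(-\,\cdot))$; this changes $\xi$ to $-\xi$, so the sign-corrected estimator again satisfies (7).

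Put $r_n=(\tilde\tau-\tau)/t_n$. The preceding bounds and (S) show that $r_n(\tilde\theta'X)\to0$ in probability. By continuity of rigid motions on $L^1$, the laws of $\tilde\theta'X$ and $\tilde\theta'X+t_n$ both converge in total variation to that of $U$. Hence also $r_n(\tilde\theta'X+t_n)\to0$ in probability.

The difference quotient defining $w(\tilde\theta'X)$ is thus $\{\tau(U+t_n)-\tau(U)\}/t_n+o_P(1)$. Because of the truncation,

$$
V\to\dot\tau(U)X\quad\text{in }L^2. \tag{9}
$$

*Step 2: the rate of $\check\theta$.* Let $\theta_n=\theta_0+h_n\to\theta_0$ be deterministic, and put $\Pi_n=\Pi_{\theta_n,b}$. On each bin, $\tau(U)$ varies by at most $2L(b+2\|h_n\|)$. Since $V$ is a function of $X$, (1) gives

$$
\|\gamma_l\|\le C\{b+\|h_n\|+E(\Delta_n|l)\}.
$$

There are $K=O(n^{3/4})$ bins, so Lemma 3(b) yields

$$
E\|S_n-S_n^0\|\le C\left\{\frac{\sqrt K}n+\frac Kn(b+\|h_n\|)+\mathcal E_n\right\}=o(n^{-1/2}+\|h_n\|). \tag{10}
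$$

Next, use (1), Lemma 2(b), (9) and the identity $E\{\dot\tau(U)X\xi'\}=A$ to obtain

$$
ES_n^0=E\{V(I-\Pi_n)\tau(U)\}+O(\mathcal E_n)=-Ah_n+o(n^{-1/2}+\|h_n\|). \tag{11}
$$

As the sequence was arbitrary, these estimates are uniform over $\|h_n\|\le2t_n$. In this region $\|Ah_n\|\ge c\|h_n\|$ for large $n$, by Lemma 2(c). The search set lies in this region and eventually contains a point within $n^{-1/2}$ of $\theta_0$. Lemma 4 with $\epsilon=n^{-1/2}$ gives $\check\theta-\theta_0=O_P(n^{-1/2})$.

*Step 3: the expansion.* Now let $h_n=O(n^{-1/2})$. By (9) and Lemma 2(a), in $L^2$,

$$
V-\Pi_nV\to\xi,\qquad Z-\Pi_nZ-\varepsilon_n=(I-\Pi_n)\{\tau(U)-\Delta_n\}\to0.
$$

All these variables are uniformly bounded, so $(V-\Pi_nV)(Z-\Pi_nZ)-\xi\varepsilon_n\to0$ in $L^2$. Since $E\xi\varepsilon_n=0$, Chebyshev's inequality with (10) and (11) gives

$$
S_n(\theta_n)=\frac1n\sum_i\xi_i\varepsilon_{ni}-Ah_n+o_P(n^{-1/2}).
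$$

The same limits, Lemma 3(c) and the law of large numbers give $\hat A=A+o_P(1)$ and $\hat B=B_n+o_P(1)$ when these matrices are computed at $\theta_n$.

For fixed $R$, the number of grid points within $Rn^{-1/2}$ of $\theta_0$ is bounded. By Step 2, all three conclusions therefore hold at $\check\theta$.

The matrix $\hat A$ has rank at most $p-1$, so $\hat A^+\to A^+$. Also, $A^+A(\check\theta-\theta_0)=\check\theta-\theta_0+O_P(1/n)$. Thus

$$
\check\theta+\hat A^+S_n(\check\theta)=\theta_0+A^+\frac1n\sum_i\xi_i\varepsilon_{ni}+o_P(n^{-1/2}).
$$

The middle term is $O_P(n^{-1/2})$ and orthogonal to $\theta_0$. Normalization therefore has effect $o_P(n^{-1/2})$, which proves (7).

Finally, pass to any subsequence along which $B_n$ converges, say to $B_\infty$. Under the eigenvalue condition, we may take $B_\infty$ to have rank $p-1$. The Lindeberg theorem gives the limit $N(0,\Sigma)$ in (7), where $\Sigma=A^+B_\infty A^+$. Since $\hat\Sigma\to\Sigma$ and $\hat\Sigma$ has rank at most $p-1$, also $\hat\Sigma^+\to\Sigma^+$. The Wald statistic thus has the stated limit along every such subsequence. ∎

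**Proof of Corollary 1.** Again fix pilots with $\sqrt n\mathcal E_n\to0$. We claim that $d\{\tilde m(X),g(U)\}\to0$ in probability. Under (H), this follows from (3). Under (E), every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely. The claim then follows because $\Delta(\cdot,X)$ is continuous and has a unique zero on the compact set $\Omega_0$.

By boundedness, $\varepsilon_n\to\varepsilon$ in $L^2$, and so $B_n\to B$. Both variables have conditional mean zero given $X$. Replacing $\varepsilon_n$ by $\varepsilon$ therefore changes (7) by $o_P(1)$, and the central limit theorem applies. ∎

**Proof of Theorem 3(i).** Put $\epsilon=1/(\kappa\sqrt n)$, and assume $\epsilon\le1$, since otherwise the bound is trivial. Use the pilot for (H). In (6), take $V_i=X_i$ and $b=n^{-1/2}$, and minimize $\|S_n\|$ over all of $\mathcal N(\epsilon)$.

Let $S^*(\theta)=E\operatorname{Cov}\{X,\tau(U)|l\}$, where $l$ is the bin of $X$. By (1) and Lemma 3(b),

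$$
\|ES_n(\theta)-S^*(\theta)\|\le C(n^{-1/2}+\mathcal E_n).
$$

Write $\theta_0=(\theta'\theta_0)\theta+sv$, with $v\perp\theta$ a unit vector and $s\ge0$. Then $s\le\operatorname{dist}(\theta,\theta_0)\le\sqrt2s$. By (8) and the symmetry of the design,

$$
\theta_0'S^*(\theta)\ge\kappa E\operatorname{Var}(U|l)\ge\kappa E\operatorname{Var}(U|\theta'X)=\frac{\kappa s^2}{p+2}.
$$

On a bin, $\theta'X$ varies by at most $b$, and $\tau(U)$ by at most $2\kappa(b+2s)$. Hence $|\theta'S^*|\le2\kappa b(b+2s)$ and $\|S^*\|\le2\kappa(b+2s)$. For $s\ge b$, solving for $v'S^*$ gives

$$
\|S^*(\theta)\|\ge\frac{\kappa s}{p+2}-6\kappa b,
$$

and this is trivial for $s<b$.

Lemma 4 now applies, given the pilot, with $R=C(1+\sqrt n\mathcal E_n)$ and with $\theta^*$ a grid point nearest to $\theta_0$. Theorem 1 gives $\mathbb ER\le C$. ∎

**Proof of Theorem 3(ii).** We construct two mixtures of models whose directions differ but whose samples are nearly indistinguishable. The last step uses moment matching, as in [16]. All constants depend only on $p$.

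*Step 1: a planar cone in tree space.* Consider the clusters

$$
\{1,2\},\quad\{1,2,3\},\quad\{2,3\},\quad\{2,3,4\},\quad\{3,4\}.
$$

Two of them are compatible exactly when they are consecutive in this cyclic order. The trees using only these clusters thus form five quadrants, glued into a cone $\mathcal C$ of total angle $5\pi/2$.

Setting all other edge lengths to zero is a 1-Lipschitz retraction of $\mathcal T_k$ onto $\mathcal C$. Hence $\mathcal C$ is isometrically embedded and convex, and a law on $\mathcal C$ has the same Fréchet mean in both spaces. In polar coordinates,

$$
\langle(r,\phi),(r^*,\phi^*)\rangle=rr^*\cos\min(\pi,|\phi-\phi^*|),
$$

where angular distance is measured on a circle of length $5\pi/2$.

*Step 2: directions and links.* Choose an odd integer $J$ with $\log_2n\le J<\log_2n+2$. For a small constant $c_0\le1$, put

$$
\beta=c_0\min\{(\kappa\sqrt n)^{-1},\,n^{-2/5}\log^{-2}n\},\qquad \delta=J\beta.
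$$

Let $\theta^0$ be the first coordinate vector, and let $\theta^1$ be a unit vector at distance $\beta$ from it. Divide $[-1,1]$ into $K=\lceil n^{1/5}\rceil$ equal intervals $I_j$. Let $T_j$ vanish outside $I_j$, rise linearly from each endpoint over a length $20J\delta$, and equal one in between.

For $\sigma\in\{0,1\}$, let $t=(t_1,\dots,t_K)$ have entries in $\{0,\dots,J\}$, all of parity $\sigma$. Associate with $t$ the direction $\theta^\sigma$ and the link $g_t=(\rho,\phi_t)$, where

$$
\rho(u)=\sqrt{1/16+\kappa u},\qquad \phi_t(u)=\frac{u+\sigma\beta}{10}+\delta\sum_jt_jT_j(u).
$$

Here $0.22\le\rho\le0.27$, $0\le\dot\rho\le0.03$ and $1/20\le\dot\phi_t\le3/20$. These bounds imply (8).

*Step 3: conditional laws.* Fix $x$, and define the following quantities, none of which depends on $\sigma$ or $t$:

$$
\bar\rho=\rho(x_1),\qquad \bar\phi=\frac{x_1}{10},\qquad \zeta=\frac{x'\theta^1-x_1+\beta}{10}\in[0,\beta/5],
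$$

$$
s_i=i\delta+\zeta\mathbf 1\{i\text{ odd}\}\ \ (0\le i\le J),\qquad \alpha=\frac{2\bar\rho\zeta}{\delta-J\zeta},\qquad \lambda=(J-1)\alpha\le\frac{\bar\rho}2.
$$

Place mass $\alpha$ at each point $(1,\bar\phi+s_i+(-1)^i\pi)$, $1\le i\le J-1$. For small $\eta$, these atoms contribute

$$
\chi(\eta)=-\alpha\sum_{i=1}^{J-1}\cos\big[\{(-1)^i(\eta-s_i)\}_+\big]
$$

to $E\{\langle Y,(1,\bar\phi+\eta)\rangle|X=x\}$. The function $\chi$ is continuously differentiable.

Write the desired mean as $g_t(x'\theta^\sigma)=(r,\bar\phi+\eta)$. Then $|r-\bar\rho|\le C\kappa\beta$ and $0\le\eta\le2J\delta$. With $e(\phi)=(\cos\phi,\sin\phi)'$ and $e^\perp(\phi)=(-\sin\phi,\cos\phi)'$, set

$$
a=\{r-\chi(\eta)\}e(\bar\phi+\eta)-\dot\chi(\eta)e^\perp(\bar\phi+\eta). \tag{12}
$$

Complete the conditional law with mass $a_1$ at $(1,0)$, masses $1/8\pm a_2/2$ at $(1,\pm\pi/2)$, and mass $3/4-\lambda-a_1$ at $o$. Uniformly, $a=(\bar\rho+\lambda)e(\bar\phi)+o(1)$. These four masses are therefore at least $1/10$ for large $n$.

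Near the desired mean, the Fréchet function at $(z,\phi)$ is a constant plus $z^2-2z\psi(\phi)$, where $\psi(\phi)=a'e(\phi)+\chi(\phi-\bar\phi)$. By (12), $\psi(\bar\phi+\eta)=r$ and $\dot\psi(\bar\phi+\eta)=0$. The desired mean is thus a critical point in a flat chart, and geodesic convexity makes it the global minimizer. We have constructed a law $P_t\in\mathcal P(\mathcal T_k,\kappa)$.

*Step 4: the parity cancels.* Put

$$
G(\eta)=(\bar\rho+\lambda)\eta-\alpha\sum_{i=1}^{J-1}(-1)^i\{(-1)^i(\eta-s_i)\}_+.
$$

Expanding the sines and cosines in (12) gives

$$
a=(\bar\rho+\lambda)e(\bar\phi)+G(\eta)e^\perp(\bar\phi)+O(\kappa\beta+J^2\delta^2). \tag{13}
$$

For odd $i$, the interval $[s_{i-1},s_i]$ has length $\delta+\zeta$, and $G$ has slope $\bar\rho+\lambda/2$ on it. For even $i$, the length is $\delta-\zeta$ and the slope is $\bar\rho+\lambda/2+\alpha$. The two increments agree precisely when $2\bar\rho\zeta=\alpha(\delta-J\zeta)$, which is the definition of $\alpha$. Hence

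$$
G(s_i)=G(0)+i\Gamma\quad(0\le i\le J),\qquad \Gamma=(\bar\rho+\lambda/2)(\delta+\zeta)\le\delta. \tag{14}
$$

Define an auxiliary law $P_t^*$ by replacing $a$, for $x_1\in I_j$, with

$$
a^*=(\bar\rho+\lambda)e(\bar\phi)+\{G(0)+t_j\Gamma\}e^\perp(\bar\phi).
$$

Its four adjustable masses are also at least $1/10$ for large $n$.

If $x_1\in I_j$ is at least $20J\delta+\beta$ from both endpoints, then $\eta=s_{t_j}$. For such $x$, (13) and (14) give $\|a-a^*\|\le C(\kappa\beta+J^2\delta^2)$. The remaining $x$ have probability at most $CKJ\delta$, and there the error is larger by at most $CJ\delta$. Bounding Kullback–Leibler divergence by chi-square divergence, we obtain

$$
\mathrm{KL}\{P_t^{\otimes2n},(P_t^*)^{\otimes2n}\}\le Cn(\kappa^2\beta^2+J^8\beta^4+KJ^6\beta^3)\le Cc_0^2. \tag{15}
$$

*Step 5: matching moments.* Under hypothesis $\sigma$, draw the $t_j$ independently, giving probability $2^{1-J}\binom Ji$ to each $i$ of parity $\sigma$. The difference between the $q$th moments of the two priors is

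$$
m_q=2^{1-J}\sum_{i=0}^J(-1)^i\binom Jii^q.
$$

This is a multiple of a $J$th finite difference, so $m_q=0$ for $q<J$. Also $|m_q|\le J^q$.

For $x_1\in I_j$, the conditional law under $P_t^*$ has density $1+t_jW_x(y)$ relative to the auxiliary law with $t_j=0$. Under that reference law, $W_x$ has mean zero and $|W_x|\le C\delta$. Neither $W_x$ nor the reference law depends on $\sigma$.

Condition on all predictors, and suppose that $N$ of them have first coordinate in $I_j$. For the corresponding responses, the difference of the two mixture densities is

$$
\sum_{q\ge J}m_q\sum_{|H|=q}\ \prod_{i\in H}W_{X_i}(Y_i),
$$

where $H$ ranges over subsets of those $N$ observations. The products are orthogonal under the reference law. The squared $L^2$ norm is thus at most $\sum_{q\ge J}\binom Nq(CJ\delta)^{2q}$.

Now $E\binom Nq\le(Cn/K)^q/q!$ and $nJ^2\delta^2/K\le C$. For large $n$, the expected squared norm is therefore at most

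$$
\sum_{q\ge J}C^q/q!\le4^{-J}\le n^{-2}.
$$

Given the predictors, each mixture is a product over the $K$ intervals. The total variation distance between the two mixtures of $(P_t^*)^{\otimes2n}$ is consequently at most $K/n$.

By (15) and Pinsker's inequality, the distance between the two mixtures of $P_t^{\otimes2n}$ is at most $K/n+Cc_0$. This is at most $1/2$ for small $c_0$ and large $n$. Since $\operatorname{dist}(\theta^0,\theta^1)=\beta$, the two Bayes risks of any estimator sum to at least $\beta/2$. Hence $R_n(\mathcal T_k,\kappa)\ge\beta/4$.

The final statements of the theorem follow by comparing (i) and (ii). ∎
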